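# A SHORT PROOF OF THE RATES FOR GRANULOMETRIC SMOOTHING IN THE SMOOTH CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Walther's uniform almost sure Hausdorff rates for the granulometric estimators of level sets and minimum volume sets. As in the original theorem, the density is bounded and, near the levels of interest, smooth with a Lipschitz gradient bounded away from zero. The proof combines one Vapnik–Chervonenkis inequality with elementary geometry, and it allows smaller smoothing radii than the original. One condition used tacitly in the original proof is made explicit. It holds automatically if the kernel is nonnegative or the density is uniformly continuous, and an example shows that the theorem is false for signed kernels if it is omitted.

*Key words and phrases.* Granulometry, level sets, minimum volume sets, rolling ball, Vapnik–Chervonenkis inequality.

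## 1. Introduction

An estimate of a density level set $L(\lambda)=\{x: f(x)\ge\lambda\}$ should be accurate and also easy to store and compute. Walther (1997) met both demands with a finite union of balls. A kernel estimate labels each observation as high or low, and the ball of radius $r$ about an observation is kept if it contains no low observation. His main theorem, Theorem 3 of that paper, gives uniform rates of convergence for this estimator and for the associated estimator of minimum volume sets.

Later work has carried the method in two directions. Rodríguez-Casal and Saavedra-Nieves (2019) obtain corresponding rates for an $r$-convex hull with a data-driven radius. Bolón, Crujeiras and Rodríguez-Casal (2024) extend the union of balls to Riemannian manifolds. Both build on Walther's analysis, which rests on a two-sided rolling theorem, a calculus of Minkowski sums and differences, and packing arguments.

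This paper proves Walther's theorem with much less. The estimator is trapped between two nearby level sets of $f$. Each of the two inclusions requires finding just one well-placed observation, and the same rectangular box supplies it in both cases. The only statistical result quoted is a standard inequality for Vapnik–Chervonenkis classes.

For signed kernels the printed theorem needs a correction, namely Assumption S below, which its original proof also uses. With that understood, the theorem is proved in full. Walther's Theorem 4, on a different estimator for densities with a jump, is not considered.

Section 2 states the geometric fact that is needed, and Section 3 the theorem. Section 4 compares the argument with earlier ones and records its sources. Section 5 contains the proofs.

## 2. The geometry of the level sets

Write $B_r(x)$ for the closed Euclidean ball in $\mathbf R^d$ with center $x$ and radius $r$. Put $B=B_1(0)$ and $A\oplus A'=\{a+a':a\in A,\ a'\in A'\}$. The Hausdorff distance is
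$$d_H(A,A')=\inf\{h>0: A\subset A'\oplus hB,\ A'\subset A\oplus hB\}.$$
A *box* is a closed rectangular parallelepiped in any orientation.

Let $F$ be a distribution with density $f$, and let $0<l\le u<\sup f<\infty$. The smoothness hypothesis is Walther's.

**Assumption A.** For some $\eta>0$, the set $W=\overline{L(l-\eta)}\setminus\operatorname{int}L(u+\eta)$ lies in a bounded open set $U$, and $f\in C^p(U)$ with $p\ge1$. There are $m,k>0$ such that
$$|\nabla f(x)|\ge m,\qquad |\nabla f(x)-\nabla f(y)|\le k|x-y|\qquad(x,y\in U).$$

No continuity is assumed outside $U$. Set $r_0=m/k$ and $I=(l-\eta,u+\eta)$.

**Proposition 1.** *Under Assumption A, each $L(t)$ with $t\in I$ is a union of closed balls of radius $r_0$.*

This is the inner half of the rolling property in Theorem 2 of Walther (1997). It is proved directly in Section 5. The outer half will not be needed.

## 3. Rates for level sets and minimum volume sets

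Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from $F$, with empirical measure $F_n$. Define
$$\hat f_n(x)=\frac1{n\sigma_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{\sigma_n}\Big),\qquad f_{\sigma_n}(x)=\mathbb E\hat f_n(x).$$
With $\mathcal X_n^-(\lambda)=\{X\in\mathcal X_n:\hat f_n(X)<\lambda\}$, Walther's estimator of $L(\lambda)$ can be written as
$$L_n(\lambda)=\bigcup\big\{B_{r_n}(X):X\in\mathcal X_n,\ B_{r_n}(X)\cap\mathcal X_n^-(\lambda)=\varnothing\big\}.$$
It shrinks as $\lambda$ grows. The minimum volume set of content $\gamma$ and its estimator are
$$\begin{aligned}C(\gamma)&=L(\lambda(\gamma)),&\lambda(\gamma)&=\sup\{\lambda:F(L(\lambda))\ge\gamma\},\\ C_n(\gamma)&=L_n(\lambda_n(\gamma)),&\lambda_n(\gamma)&=\max\{\lambda:F_n(L_n(\lambda))\ge\gamma\}.\end{aligned}$$

**Assumption K.** The kernel $K$ is continuous, vanishes outside a bounded set, has finite variation and has order at least $p$.

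The last condition means that $\int K=1$ and that the moments of degree strictly between $0$ and $p$ vanish. Finite variation has its usual multivariate meaning: $K(y)=\mu\{s:s\le y\}$ for a finite signed measure $\mu$, where $\le$ is taken coordinatewise.

Smoothing must also not carry the distant values of $f$ across the range $[l,u]$.

**Assumption S.** For some $v>0$ and all large $n$, one has $f_{\sigma_n}\ge u+v$ on $L(u+\eta)$ and $f_{\sigma_n}\le l-v$ outside $L(l-\eta)$.

Below, $b_n\ll c_n$ means $b_n/c_n\to0$.

**Theorem 1.** *Let Assumptions A and K hold, and let $\sigma_n\asymp(\log n/n)^{1/(d+2p)}$. Suppose that $K\ge0$, or that $f$ is uniformly continuous, or more generally that Assumption S holds. Let*
$$(\log n/n)^{1/d}\ll r_n<r_0-\theta\quad\text{for some }\theta>0,$$
*and put*
$$a_n=\max\left\{\Big(\frac{\log n}n\Big)^{2/(d+1)}r_n^{-(d-1)/(d+1)},\ \Big(\frac{\log n}n\Big)^{p/(d+2p)}\right\}.$$
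*Then there are nonrandom $\delta_n=O(a_n)$ such that, almost surely for all large $n$,*
$$L(\lambda+\delta_n)\subset L_n(\lambda)\subset L(\lambda-\delta_n)\quad\text{for all }\lambda\in[l,u].\tag{1}$$
*Consequently*
$$\sup_{\lambda\in[l,u]}d_H(L(\lambda),L_n(\lambda))=O(a_n)\quad\text{a.s.}\tag{2}$$
*If $\underline\gamma<\overline\gamma$ satisfy $l<\lambda(\overline\gamma)$ and $\lambda(\underline\gamma)<u$, then also*
$$\sup_{\gamma\in[\underline\gamma,\overline\gamma]}d_H(C(\gamma),C_n(\gamma))=O(a_n)\quad\text{a.s.}\tag{3}$$

**Remark 1.** Statements (2) and (3) are the two conclusions of Walther's Theorem 3. He requires $r_n\gg\max\{\sigma_n^p,(\log n/n)^{1/(d+1)}\}$, which implies the lower bound on $r_n$ used here.

**Remark 2.** Walther does not list Assumption S. He obtains it in the display preceding his equation (15), by bounding $f_{\sigma_n}$ between local infima and suprema of $f$. That step requires $K\ge0$, whereas kernels of order at least three take negative values. The example at the end of Section 5 satisfies all the printed hypotheses and violates (2), so the assumption cannot simply be dropped.

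**Remark 3.** The same rates hold for the Lebesgue measure of the symmetric difference. By (1) and (8) below, it suffices to check that $\operatorname{Leb}\{s\le f<t\}=O(t-s)$ for $s<t$ in $I$. Cover $W$ by finitely many balls in $U$, on each of which the derivative of $f$ in some fixed direction is at least $m/2$. A chord in that direction meets $\{s\le f<t\}$ in length at most $2(t-s)/m$, and Fubini's theorem gives the bound.

## 4. Comparison with other proofs

Walther (1997) compares $L_n(\lambda)$ with erosions and dilations of $L(\lambda)$. This requires rolling properties for the level sets, for their parallel sets and for the shells between them, which come from a separate paper, Walther (1999). Covering probabilities are then bounded through volumes of lenses and packing numbers, and made uniform through a grid of levels. The kernel estimate is handled by two further limit theorems. For minimum volume sets he adds a bracketing entropy bound for sets with smooth boundary and the Brunn–Minkowski inequality.

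Rodríguez-Casal and Saavedra-Nieves (2019) take Walther's auxiliary results as input. Bolón, Crujeiras and Rodríguez-Casal (2024), in their more general setting, retain the lens volumes, the packing numbers and the ball conditions on both sides of the boundary. I know of no earlier simplification of the Euclidean proof.

Three changes remove these tools.

1. Errors are measured in the level, as in (1), and converted to distances only at the end. Parallel sets and shells never have to be shown smooth.
2. Lemma 3 finds an observation in a given ball while controlling one arbitrary linear functional. With the gradient as that functional, Taylor's formula gives the outer inclusion without a rolling ball. With a radial vector, the same lemma gives the inner inclusion.
3. One inequality for boxes and level sets controls the kernel estimate, the gaps in the sample and the probability contents. Everything after it is deterministic, so uniformity in the level needs no separate argument.

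Several ingredients are borrowed. Arguing deterministically on one Vapnik–Chervonenkis event is the $\varepsilon$-net method of Haussler and Welzl (1987), used for density clusters by Chaudhuri and Dasgupta (2010). The box in Lemma 3 has the proportions of the caps and lenses in Dümbgen and Walther (1996) and Walther (1997). Proposition 1 is proved by the touching-ball argument found in Lewicka and Peres (2018), Lemma 8, written with the quotient from Federer's (1959) criterion for reach. The reduction of a kernel estimate to empirical measures of boxes is as in Stute (1984). Trapping an estimate between level sets is customary for plug-in estimators. The gradient step in Lemma 1(b) and the outline of the passage from (1) to (3) follow Walther (1997).

## 5. Proofs

We begin with some consequences of Assumption A. First, $l-\eta>0$, since otherwise the bounded set $W$ would contain the complement of $L(u+\eta)$, and $L(u+\eta)$ has finite volume. Next, $M=\sup_U|\nabla f|$ is finite, since $\nabla f$ is Lipschitz on the bounded set $U$. As $W$ is compact, there is $h_0\in(0,r_0]$ with $W\oplus h_0B\subset U$, and therefore
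$$|f(y)-f(z)-\langle\nabla f(z),y-z\rangle|\le\tfrac k2|y-z|^2\qquad(z\in W,\ |y-z|\le h_0).\tag{4}$$

Let $g=\max\{l-\eta,\min\{f,u+\eta\}\}$. This function is locally $M$-Lipschitz on $U$ and locally constant off $W$, so it is $M$-Lipschitz on $\mathbf R^d$. For $t\in I$, the functions $f-t$ and $g-t$ have the same sign everywhere. In particular $L(t)$ and $\{f\le t\}$ are closed.

**Lemma 1.** *Under Assumption A, let $s\le t$ belong to $I$.*

(a) *$L(t)\oplus\frac{t-s}MB\subset L(s)$.*

(b) *If $t-s\le mh_0/2$, then any two sets that contain $L(t)$ and are contained in $L(s)$ are within Hausdorff distance $2(t-s)/m$.*

(c) *If $s,t\in[l,u]$, then $F(L(s))-F(L(t))\ge\kappa(t-s)$, where $\kappa>0$ does not depend on $s,t$.*

**Proof.** Part (a) is the Lipschitz property of $g$.

For (b), put $h=2(t-s)/m\le h_0\le m/k$. A point $x\in L(s)\setminus L(t)$ lies in $W$. By (4), a step of length $h$ from $x$ along the gradient raises $f$ by at least $mh-kh^2/2\ge t-s$. Hence $L(s)\subset L(t)\oplus hB$.

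For (c), the nonempty open set $\{g>u\}$ contains a cube, of side $b$ say. On almost every line through the cube parallel to a fixed edge, $f$ is integrable, so $g$ takes values both above $u$ and below $l$. Since $g$ is $M$-Lipschitz, such a line meets $\{s<f<t\}$ in length at least $(t-s)/M$. Fubini's theorem gives the claim with $\kappa=lb^{d-1}/M$. $\square$

**Proof of Proposition 1.** Let $E=\{f\le t\}$, and call a ball *free* if its interior misses $E$. A free ball $B_\rho(c)$ lies in $L(t)$. If it contains a point $x\in E$, then $f(x)=t$ and $x$ minimizes $f$ over the ball, so
$$\nabla f(x)=\alpha_x(c-x)\quad\text{with }\alpha_x\ge m/\rho.\tag{5}$$
If it contains two distinct points $x,y\in E$, then $\rho\ge r_0$, because
$$k|x-y|^2\ge\langle\nabla f(x)-\nabla f(y),y-x\rangle=\frac{\alpha_x+\alpha_y}2|x-y|^2\ge\frac m\rho|x-y|^2.$$

Now let $f(x)=t$ and $e=\nabla f(x)/|\nabla f(x)|$. We claim that $B_{r_0}(x+r_0e)$ is free. A point $y\ne x$ is interior to $B_\rho(x+\rho e)$ exactly when
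$$q(y):=\frac{2\langle y-x,e\rangle}{|y-x|^2}>\frac1\rho.$$
By (4), $q(y)\le1/r_0$ for $y\in E$ with $0<|y-x|\le h_0$. Also $q(y)\to0$ as $|y|\to\infty$. So if the claim fails, $q$ attains a maximum $1/\rho>1/r_0$ over $E\setminus\{x\}$, at some point $y$. Then $B_\rho(x+\rho e)$ is free, contains $x$ and $y$, and has radius less than $r_0$. This contradiction proves the claim.

Finally, let $c\in L(t)$ and let $x$ be a nearest point of $E$, at distance $\rho$. If $\rho\ge r_0$, then $B_{r_0}(c)$ is free. Otherwise $f(x)=t$ and $c=x+\rho e$, by (5) if $\rho>0$ and trivially if $\rho=0$. Thus $c$ lies in the free ball $B_{r_0}(x+r_0e)$. $\square$

The probabilistic input is the relative deviation inequality of Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi (2005), Theorem 5.1. Let $\mathcal A$ be a suitably measurable class of sets that picks out at most $S(N)$ subsets from any $N$ points, and let $\beta>0$. Then, with probability at least $1-8S(2n)e^{-n\beta^2/4}$,
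$$-\beta\sqrt{F(A)}\le F_n(A)-F(A)\le\beta\sqrt{F_n(A)}\quad\text{for all }A\in\mathcal A.$$
The second inequality implies $\sqrt{F_n(A)}\le\sqrt{F(A)}+\beta$.

Let $\mathcal A$ consist of all boxes and all $L(t)$ with $t\in[l,u]$. These are Borel families with finitely many real parameters, so measurability causes no difficulty. Boxes are intersections of $2d$ half-spaces and level sets are nested, so $S$ grows polynomially. Take $\beta^2=c_0\log n/n$ with $c_0$ large. By the Borel–Cantelli lemma, almost surely for all large $n$,
$$|F_n(A)-F(A)|\le\beta\sqrt{F(A)}+\beta^2\quad\text{for all }A\in\mathcal A.\tag{6}$$
In particular, every box of probability at least $4\beta^2$ contains an observation.

Until the end of the proof of Theorem 1, assume its hypotheses and (6), and let $n$ be large. How large never depends on the points or levels considered. We write $r=r_n$ and $\sigma=\sigma_n$, and note that $\beta\asymp\sigma^{p+d/2}$.

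**Lemma 2.** *There is a constant $D>0$ such that*
$$L(\lambda+D\sigma^p)\subset\{\hat f_n\ge\lambda\}\subset L(\lambda-D\sigma^p)\quad\text{for all }\lambda\in[l,u].$$

**Proof.** We first check that Assumption S holds in the two special cases of the theorem. If $f$ is uniformly continuous, then $f_\sigma\to f$ uniformly. If $K\ge0$, then $f_\sigma(x)$ is an average of values of $f$ within distance $O(\sigma)$ of $x$. Since $g$ is Lipschitz, these values exceed $u+\eta/2$ when $f(x)\ge u+\eta$, and are below $l-\eta/2$ when $f(x)<l-\eta$.

Let $K$, and hence $\mu$, be supported in $[-R,R]^d$. With $Q_s=\prod_j[s_j,R]$ we have $K(y)=\int1_{Q_s}(y)\,\mu(ds)$. Each box $x-\sigma Q_s$ has probability at most $(2R\sigma)^d\sup f$. Hence (6) gives, uniformly in $x\in\mathbf R^d$,
$$\hat f_n(x)-f_\sigma(x)=\sigma^{-d}\int(F_n-F)(x-\sigma Q_s)\,\mu(ds)=O(\beta\sigma^{-d/2}+\beta^2\sigma^{-d})=O(\sigma^p).\tag{7}$$

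On $W$, Taylor's formula and the order of $K$ give $f_\sigma-f=O(\sigma^p)$ uniformly, so $|\hat f_n-f|\le D\sigma^p$ there. At a point outside $W$, Assumption S and (7) show that either $f\ge u+\eta$ and $\hat f_n>u$, or $f<l-\eta$ and $\hat f_n<l$. The inclusions hold in each case. $\square$

Define $\varepsilon>0$ by
$$(l-\eta)\,\frac\varepsilon2\Big(\frac{r\varepsilon}d\Big)^{(d-1)/2}=4\beta^2.$$
Then $\varepsilon$ is a constant multiple of the first term in $a_n$, and $\varepsilon/r\asymp(\log n/(nr^d))^{2/(d+1)}\to0$. In particular $\varepsilon\to0$, and we may assume $\varepsilon\le r/d$.

**Lemma 3.** *Let $z\in L(l-\eta/2)$, $x\in B_r(z)$ and $w\in\mathbf R^d$. Then some observation $Y$ satisfies*
$$|Y-x|\le r,\qquad|Y-z|^2\le r\varepsilon,\qquad\langle Y-z,w\rangle\le\varepsilon|w|.$$

**Proof.** Choose an orthonormal basis with $x=z+se_1$, where $0\le s\le r$. Choose the signs of $e_2,\dots,e_d$ so that $\langle e_j,w\rangle\le0$ for $j\ge2$. Consider the box
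$$Q=\Big\{z+\sum_jt_je_j:\ \varepsilon/2\le t_1\le\varepsilon,\ \ 0\le t_j\le\sqrt{r\varepsilon/d}\ \text{ for }j\ge2\Big\}.$$
Every $y\in Q$ satisfies $\langle y-z,w\rangle\le\varepsilon|w|$ and $|y-z|^2\le\varepsilon^2+(d-1)r\varepsilon/d\le r\varepsilon$. It follows that
$$|y-x|^2=|y-z|^2-2st_1+s^2\le(r-s)\varepsilon+s^2\le r^2.$$
Since $r\varepsilon\to0$, Lemma 1(a) gives $f\ge l-\eta$ on $Q$. By the choice of $\varepsilon$ we get $F(Q)\ge4\beta^2$, so $Q$ contains an observation. $\square$

**Proof of Theorem 1.** Put $\delta=\delta_n=D\sigma^p+2Mr_0\varepsilon/\theta$. Then $\delta=O(a_n)$ and $\delta\to0$, so we may assume $\delta<\eta/2$. Let $\lambda\in[l,u]$.

*The outer inclusion in (1).* Let $B_r(X)$ be one of the balls forming $L_n(\lambda)$. Then $\hat f_n(X)\ge\lambda$, so $f(X)>\lambda-\delta$ by Lemma 2. Suppose the ball is not contained in $L(\lambda-\delta)$. By continuity of $g$, it contains a point $z$ with $f(z)=\lambda-\delta$. Lemma 3 with $x=X$ and $w=\nabla f(z)$, followed by (4), gives an observation $Y\in B_r(X)$ with
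$$f(Y)\le\lambda-\delta+M\varepsilon+kr\varepsilon/2<\lambda-D\sigma^p.$$
Here we used $kr<m\le M$ and $\theta<r_0$. By Lemma 2, $Y\in\mathcal X_n^-(\lambda)$, contrary to the choice of the ball.

*The inner inclusion in (1).* Let $x\in L(\lambda+\delta)$. By Proposition 1, $x\in B_{r_0}(c)\subset L(\lambda+\delta)$ for some $c$. Put $\rho=r_0-r>\theta$, and choose $z$ on the segment from $x$ to $c$ with $|z-x|\le r$ and $|z-c|\le\rho$. Lemma 3 with $w=z-c$ gives an observation $Y$ with $x\in B_r(Y)$ and
$$|Y-c|^2\le\rho^2+2\rho\varepsilon+r\varepsilon\le\rho^2+2r_0\varepsilon\le(\rho+r_0\varepsilon/\theta)^2.$$
By Lemmas 1(a) and 2,
$$B_r(Y)\subset B_{r_0}(c)\oplus(r_0\varepsilon/\theta)B\subset L(\lambda+D\sigma^p)\subset\{\hat f_n\ge\lambda\}.$$
So $B_r(Y)$ is one of the balls forming $L_n(\lambda)$, and $x\in L_n(\lambda)$.

This proves (1). Lemma 1(b) now gives $d_H(L(\lambda),L_n(\lambda))\le4\delta/m$, which proves (2).

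*Minimum volume sets.* Let $\gamma\in[\underline\gamma,\overline\gamma]$ and $\lambda=\lambda(\gamma)$. These levels lie in the compact interval $[\lambda(\overline\gamma),\lambda(\underline\gamma)]\subset(l,u)$, so we may assume $\lambda\pm4\delta\in[l,u]$. Since $\beta\ll\sigma^p$, (6) gives $|F_n(L(t))-F(L(t))|\le\kappa\delta$ for $t\in[l,u]$. Combining this with (1), Lemma 1(c) and the definition of $\lambda(\gamma)$, we obtain
$$\begin{aligned}F_n(L_n(\lambda+3\delta))&\le F_n(L(\lambda+2\delta))\le F(L(\lambda+\delta))<\gamma,\\ F_n(L_n(\lambda-3\delta))&\ge F_n(L(\lambda-2\delta))\ge F(L(\lambda-\delta))\ge\gamma.\end{aligned}$$
As $L_n$ is monotone, $|\lambda_n(\gamma)-\lambda|\le3\delta$. Applying (1) at the level $\lambda_n(\gamma)$ yields
$$L(\lambda+4\delta)\subset C_n(\gamma)\subset L(\lambda-4\delta).\tag{8}$$
By Lemma 1(b), $d_H(C(\gamma),C_n(\gamma))\le16\delta/m$, which proves (3). $\square$

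It remains to justify Remark 2. The following example plays no part in the proof above.

**Example.** Let $d=1$, $p=3$ and $K(y)=\frac{15}{32}(1-y^2)(3-7y^2)1_{[-1,1]}(y)$. This kernel satisfies Assumption K and is negative on $[0.7,1)$. Hence there is $\tau>0$ with $\int_s^1K\le-\tau$ for $s\in[0.7,0.8]$.

Let $\varphi$ be the standard normal density, and for $0<b<1/2$ put
$$f=\frac\varphi2+\frac1{4b}1_{[-b,b]},\qquad l=u=\frac{\varphi(1)}2.$$
Assumption A holds on $U=\{1/2<|x|<2\}$, with $\eta,m,k$ independent of $b$. Take $\sigma\asymp(\log n/n)^{1/7}$ and $r_n=r_0/2$, and fix $b<\min\{1/2,r_0/2,\tau/4\}$. All the printed hypotheses of Walther's Theorem 3 are satisfied.

For $x=\pm(b+\sigma s)$ with $s\in[0.7,0.8]$, and $n$ large,
$$f_\sigma(x)\le\frac{\varphi(0)}2+o(1)-\frac\tau{4b}<-\frac12.$$
The bounds (6) and (7) do not use Assumption S. So almost surely, for all large $n$, $\hat f_n<0$ on these two intervals of values of $x$. Each interval has probability of order $\sigma\gg\beta^2$ and thus contains an observation.

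These two observations belong to $\mathcal X_n^-(l)$, lie on opposite sides of $[-b,b]$, and are less than $2r_n$ apart. Every closed interval of length $2r_n$ that meets $[-b,b]$ contains one of them, so $L_n(l)$ misses $[-b,b]$. Since $0\in L(l)$, we have $d_H(L(l),L_n(l))\ge b$ for all large $n$, almost surely.
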